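\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\bel}{\operatorname{bel}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\fid}{\operatorname{fid}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{\Large Inferential Models Without Ancillarity:\\ When Are Fiducial Sets Exact and Efficient?}
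\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inferential model matches a fiducial distribution if its set of level $\alpha$ has fiducial probability $\alpha$ for every sample and coverage $\alpha$ for every parameter. We determine when this finite-sample identity is compatible with asymptotic efficiency, without ancillarity or invariance. The setting is the $\ell_2$ generalized fiducial distribution of a smooth i.i.d.\ model on a bounded convex parameter set. Under a nondegeneracy condition on the fiducial Jacobian, which is not needed for a scalar parameter, an efficient matching model exists if and only if either an explicit vector field has nonzero curl, or it is a gradient and an explicit integral vanishes. When the field is a gradient, the integral determines the $1/n$ term of the average gap between fiducial probability and coverage, for every efficient exact confidence curve. All three cases occur in two-sample normal problems.
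\end{abstract}

\noindent{\bf keywords} Confidence curve, Efficiency, Fiducial inference, Inferential model, Probability matching

\section{Introduction}

An inferential model (IM) attaches to assertions about a parameter degrees of belief that are calibrated in repeated sampling \citep{ML}. A generalized fiducial distribution (GFD) attaches ordinary probabilities to them, by inverting a data generating equation and conditioning on the existence of a solution \citep{HILL}. \citet{CH} connected the two through confidence curves (CCs) \citep{SH}. They showed that an IM is carried by a nested family of sets, its principle assertions, and that the coverage of these sets equals their fiducial probability. Their argument applies when the fiducial construction needs no conditioning, or conditions on an ancillary statistic. They left open the remaining case, which is the usual one once there are more observations than parameters.

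Later exact results keep a structural assumption of this kind. \citet{M23} proved the identity for the likelihood-based IM in group invariant models. \citet{Raner} optimized the IM for an association that is invertible after dimension reduction. \citet{M25} treats general models, but starts from the IM and builds a new distribution to fit it. For a given GFD in a general model, the available results are asymptotic \citep{BH,PH}.

The Bayesian literature has a parallel question. For a given prior, credible regions can be perturbed to have nearly correct coverage \citep{Sev,GM,Swe}. Exact coverage can be obtained on finite or compact parameter spaces by choosing the prior \citep{MN,DRS}. A posterior has the advantage that coverage and credibility are conditional probabilities under one joint law, so their averages agree. A GFD usually has no such joint law.

In this paper we ask whether a GFD can be matched exactly by an IM whose principle assertions are asymptotically the Wald ellipsoids. Some requirement of this type is necessary, since a lemma of \citet{RS} produces matching sets that need not carry any information. We work with smooth i.i.d.\ models on a bounded convex parameter set. In large samples the fiducial Jacobian acts locally like a prior with logarithmic gradient $v(\theta)$, and there are three cases.
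\begin{enumerate}
\item If $v$ is not a gradient, so that the local priors do not fit together, an efficient matching IM exists.
\item If $v$ is a gradient and the number $\Lambda$ in \eqref{eq:Lambda} is not zero, none exists.
\item If $v$ is a gradient and $\Lambda=0$, one exists, provided that the Jacobian is nondegenerate or the parameter is scalar.
\end{enumerate}
Thus the GFDs farthest from being Bayesian can always be matched, while some that are within order $1/n$ of a posterior cannot. In every case there is an efficient exact CC whose level sets have fiducial probabilities free of the data.

Section~\ref{s:def} gives the definitions and three examples, and Section~\ref{s:obs} derives the obstruction. Section~\ref{s:corr}, which contains the main argument, shows that the coverage error of a fiducial ellipsoid can be removed completely within a thin shell around its boundary. Section~\ref{s:main} assembles the corrected sets into an IM and proves the criterion, Theorem~\ref{thm:main}. Section~\ref{s:disc} discusses its meaning and limits.

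\section{Matching inferential models}\label{s:def}

Let $Y=(Y_1,\dots,Y_n)\in\cY$, where $Y_i=G(U_i,\theta)$ are i.i.d.\ random vectors with Lebesgue density $f(\cdot|\theta)$, and let $f_n$ be the joint density. Put $B(y_1,\theta)=\nabla_\theta G^\top\nabla_\theta G$, evaluated at the $u$ solving $y_1=G(u,\theta)$. The $\ell_2$ GFD has density
\begin{equation}\label{eq:gfd}
r_y(\theta)\propto f_n(y|\theta)J(y,\theta),\qquad
J(y,\theta)=\det\Big(\frac1n\sum_{i=1}^nB(y_i,\theta)\Big)^{1/2},\qquad\theta\in\Theta
\end{equation}
\citep[Theorem~1]{HILL}. We take \eqref{eq:gfd} as the definition. We assume its normalizing constant is nonzero for almost every $y$, and let $r_y$ be uniform for the other $y$. We write $\fid_y(A)$ and $\fid_y(\varphi)$ for probabilities and means under $r_y$.

\begin{assumption}\label{as}
The set $\Theta\subset\mathbb R^d$ is bounded, open and convex. Its closure lies in the interior of a compact convex set $\Theta^+$, on a neighborhood of which the model is defined. For parameters in $\Theta^+$ the following hold.
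\begin{enumerate}
\item[(a)] The density $f$ is positive on a fixed sample space, and distinct parameters give distinct laws. The functions $\log f$ and $B$ are Borel in $y_1$ and $C^3$ in $\theta$.
\item[(b)] The derivatives of $\log f$ of orders $1$ to $3$, and of $B$ of orders $0$ to $3$, are bounded by a function $M(y_1)$ with $\sup_\theta E_\theta M^4<\infty$.
\item[(c)] The Fisher information $I(\theta)$ and $\Gamma(\tau,\theta)=E_\tau B(Y_1,\theta)$ are positive definite.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. By (b), Fubini's theorem and Scheff\'e's lemma, the expectations of these derivatives are continuous and can be continuously differentiated once in $\tau$ under the integral sign.

An exact CC is a Borel function $\cc_y(\theta)\in[0,1]$ such that $\cc_Y(\theta)\sim U(0,1)$ under $P_\theta$, for every $\theta\in\Theta$. As in \citet[Theorem~4.1]{CH}, it defines a valid IM through the association $\cc_Y(\theta)=U$ and the random set $[0,U^*]$, with $U$ and $U^*$ uniform. The principle assertions of this IM are $A_{\alpha,y}=\{\theta:\cc_y(\theta)\le\alpha\}$, and they have coverage exactly $\alpha$.

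Let $t=t(y)$ be a measurable maximizer of the likelihood over $\Theta^+$, and let $F_d$ be the $\chi^2_d$ distribution function. The Wald curve is
\[
w_y(\theta)=F_d\big(n(\theta-t)^\top I(t)(\theta-t)\big).
\]

\begin{definition}
An exact CC is {\em weakly matching} if there is an increasing bijection $c_n$ of $[0,1]$ with $\fid_y(A_{\alpha,y})=c_n(\alpha)$ for all $y$ and $\alpha$. It is {\em matching} if $c_n(\alpha)=\alpha$. A sequence of CCs is {\em efficient} if $\sup_{\theta\in\Theta}|\cc_Y(\theta)-w_Y(\theta)|\to0$ in outer $P_{\theta_0}$-probability, for every $\theta_0\in\Theta$.
\end{definition}

Efficiency places $A_{\alpha,Y}$ between the Wald ellipsoids of levels $\alpha\pm o(1)$, with probability tending to one. Matching says that $\fid_y$ is a maximal element of the credal set of the IM, in the terminology of \citet{M23}. It gives back the relations that \citet{CH} found in the absence of conditioning.

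\begin{proposition}\label{prop:bel}
For a matching CC, $\bel_y(A)\le\fid_y(A)\le\pl_y(A)$ for all $y$ and all Borel $A$, and $\bel_y(A_{\alpha,y})=\fid_y(A_{\alpha,y})=\alpha$.
\end{proposition}
\begin{proof}
The sets $A_{\alpha,y}$, $\alpha>0$, are nonempty and strictly increasing. Hence $\bel_y(A)=\sup\{\alpha:A_{\alpha,y}\subset A\}$, which is at most $\fid_y(A)$ and equals $\alpha$ for $A=A_{\alpha,y}$. Taking complements gives the bound by $\pl_y$.
\end{proof}

We now define the quantities in the criterion. Under $P_\tau$, $\log J(Y,\theta)$ converges to $\ell(\tau,\theta)=\frac12\log\det\Gamma(\tau,\theta)$. Put
\[
v(\theta)=\nabla_\theta\ell(\tau,\theta)\big|_{\tau=\theta},\qquad
H_{jl}(\theta)=\frac{\partial^2\ell(\tau,\theta)}{\partial\tau_j\,\partial\theta_l}\Big|_{\tau=\theta}.
\]
The field $v$ is $C^1$, and $\partial_jv_l-\partial_lv_j=H_{jl}-H_{lj}$. So $v$ is a gradient on $\Theta$ exactly when $H$ is symmetric throughout $\Theta$. In that case let $\pi$ be the probability density on $\Theta$ with $\nabla\log\pi=v$, and define
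\begin{equation}\label{eq:Lambda}
\Lambda=\int_\Theta\tr\{I(\theta)^{-1}H(\theta)\}\,\pi(\theta)\,d\theta .
\end{equation}
If $v$ is not a gradient, let $\pi$ be the uniform density. Finally, put
\[
\zeta(y_1,\theta)=\tfrac12\nabla_\theta\tr\{\Gamma(\tau,\theta)^{-1}B(y_1,\theta)\}\big|_{\tau=\theta},\qquad
\Sigma(\theta)=\operatorname{Var}_\theta\zeta(Y_1,\theta).
\]
The function $\zeta$ has mean zero and is the influence function of $\nabla_\theta\log J$. We call the Jacobian {\em nondegenerate} if $\Sigma(\theta)$ is not the zero matrix for at least one $\theta\in\Theta$.

\begin{example}\label{ex}
Consider two independent normal samples of size $n\ge2$, treated as $n$ pairs. Let $\bar y_j$ and $s_j^2$ be their means and variances, with divisor $n$, and let the $U_{ij}$ be standard normal. In each model below, $\Theta$ is any bounded open convex set whose closure lies in the parameter space. Assumption~\ref{as} then holds.

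{\em (a) Common mean.} Let $Y_{ij}=\mu+\sigma_jU_{ij}$ and $\theta=(\mu,\sigma_1,\sigma_2)$. Then
\[
J^2=\frac{s_1^2s_2^2}{\sigma_1^2\sigma_2^2}\Big\{2+\sum_j\frac{(\bar y_j-\mu)^2}{s_j^2}\Big\}.
\]
The only nonzero entry of $H$ is $H_{11}=-(\sigma_1^{-2}+\sigma_2^{-2})/2=-I_{11}/2$, and $I$ is diagonal. So $v$ is a gradient and $\Lambda=-1/2$.

{\em (b) Common coefficient of variation.} Let $Y_{ij}=\mu_j(1+\kappa U_{ij})$ and $\theta=(\log\mu_1,\log\mu_2,\log\kappa)$. With $b_j=n^{-1}\sum_iy_{ij}^2$,
\begin{equation}\label{eq:exJ}
J^2\propto b_1b_2\sum_j\mu_j^2s_j^2/b_j .
\end{equation}
The two ratios $s_j^2/b_j$ have the same limit, so $H=0$ and $\Lambda=0$. Their quotient has positive asymptotic variance, so the Jacobian is nondegenerate.

{\em (c) Common variance-to-mean ratio.} Let $Y_{ij}=\mu_j+\sqrt{\kappa\mu_j}\,U_{ij}$, with $\theta$ as in (b). Now \eqref{eq:exJ} holds with $b_j=n^{-1}\sum_i(y_{ij}+\mu_j)^2$. Thus $v_3=0$, while $v_1=\frac12+\mu/(\kappa+4\mu)$ when $\mu_1=\mu_2=\mu$. The analytic function $\partial_3v_1-\partial_1v_3$ is not identically zero, so $v$ is not a gradient on any $\Theta$.
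\end{example}

\section{Fiducial probability and coverage}\label{s:obs}

We use the rescaled variables
\[
x=\sqrt n\,\theta\in D=\sqrt n\,\Theta,\qquad T=\sqrt n\,t,\qquad z=x-T,
\]
and regard functions of $\theta$ also as functions of $x$. Unless stated otherwise, derivatives are taken in $\theta$. Put $\gamma_\theta(z)=\exp\{-z^\top I(\theta)z/2\}$. The letters $c,C$ denote positive constants that may change from line to line. The first lemma collects standard facts.

\begin{lemma}\label{lem:reg}
There are Borel sets $\cG_n\subset\cY$ with $\sup_{\theta\in\Theta}P_\theta(\cG_n^\complement)=o(1/n)$ such that the following hold for large $n$, with (a) and (b) uniform in $y\in\cG_n$.
\begin{enumerate}
\item[(a)] The ratio $f_n(y|\theta)/f_n(y|t)$ is at most $e^{-c|z|^2}$, and equals $\gamma_t(z)+o(1)$ uniformly for bounded $z$.
\item[(b)] The function $\log J(y,\cdot)$ is bounded in $C^3(\Theta^+)$, and is within $o(1)$ of $\ell(t,\cdot)$ in $C^2(\Theta^+)$.
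\item[(c)] Let $Z=\sqrt n(\theta-t)$ and $\xi=\sqrt n\{\nabla\log J(Y,\theta)-v(\theta)\}$, with $\xi=0$ off $\cG_n$. Then $E_\theta(|Z|^4+|\xi|^4)\le C$ on $\Theta$. If $\theta=\theta_n\in\Theta$ converges to $\theta_*$, then under $P_{\theta_n}$ the pair $(Z,\xi)$ has a centered normal limit with marginal covariances $I(\theta_*)^{-1}$ and $\Sigma(\theta_*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $M$ and the derivatives of order at most two in Assumption~\ref{as}(b). Let $\cG(\tau,\delta)$ be the event that their sample means are within $\delta$ of their $P_\tau$-means, uniformly on $\Theta^+$. These functions are $CM$-Lipschitz. A finite net and Markov's inequality for fourth moments therefore give $\sup_\tau P_\tau\{\cG(\tau,\delta)^\complement\}=O(n^{-2})$ for fixed $\delta$. Choose $\delta_n\to0$ so slowly that this probability remains $o(1/n)$, and put $\cG_n=\bigcup_{\tau\in\bar\Theta}\cG(\tau,\delta_n)$. This set is Borel by compactness and continuity.

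On $\cG(\tau,\delta)$, the function $n^{-1}\log\{f_n(y|\tau)/f_n(y|\cdot)\}$ is within $C\delta$ of the Kullback--Leibler divergence in $C^2(\Theta^+)$. The divergence is continuous, is positive off the diagonal, and has Hessian $I(\tau)$ on it. Hence $|t-\tau|\to0$ uniformly as $\delta\to0$, and $t$ is an interior stationary point. Taylor's formula near $t$, and the positivity of the divergence elsewhere, give (a). Part (b) follows because $\Gamma$ is uniformly positive definite.

For a small fixed $\delta$ we have $|Z|\le Cn^{-1/2}|\nabla\log f_n(Y|\theta)|$ on $\cG(\theta,\delta)$, and $|Z|\le C\sqrt n$ always. On $\cG_n$, $\nabla\log J$ is a smooth Lipschitz function of the sample means of $B$ and $\nabla B$. This gives the moment bounds and the expansions
\[
Z=-n^{-1/2}I(\theta)^{-1}\nabla\log f_n(Y|\theta)+o_P(1),\qquad
\xi=n^{-1/2}\sum_i\zeta(Y_i,\theta)+o_P(1).
\]
Lyapunov's central limit theorem completes the proof.
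\end{proof}

Let $\cG_n^\circ=\{y\in\cG_n:t\in\Theta\}$. Define, for $y\in\cG_n$ and $y\in\cG_n^\circ$ respectively,
\[
\rho_y(x)=\frac{J(y,\theta)}{\pi(\theta)},\qquad
p_y(x)=\frac{f_n(y|\theta)\pi(\theta)}{f_n(y|t)\pi(t)} .
\]
The posterior $\Pi_y$ under $\pi$ has density proportional to $p_y$, and $\fid_y$ has density proportional to $p_y\rho_y$. By the lemma, $\log\rho_y$ is bounded in $C^2(\Theta)$, and uniformly on $\cG_n^\circ$,
\begin{equation}\label{eq:p}
|p_y(x)-\gamma_t(z)|\le o(1)\,e^{-c|z|^2},\qquad x\in D.
\end{equation}
Let $\PP$ and $\EE$ refer to the joint law $\theta\sim\pi$, $Y\sim P_\theta$. Comparing coverage with posterior probability under such a law is a familiar device \citep{BG}.

\begin{proposition}\label{prop:gap}
Suppose $v$ is a gradient. Let $\varphi_y(\theta)\in[0,1]$ be Borel functions depending on $n$. Suppose $\varphi_Y(\theta)-k(w_Y(\theta))\to0$ in $\PP$-probability, for a Borel function $k:[0,1]\to[0,1]$. Then, with $V\sim\chi^2_d$,
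\[
n\{\EE\fid_Y(\varphi_Y)-\EE\varphi_Y(\theta)\}\to-\frac{\Lambda}{2d}\Cov\{k(F_d(V)),V\}.
\]
\end{proposition}
\begin{proof}
We have $\EE\varphi_Y(\theta)=\EE\Pi_Y(\varphi_Y)$ and $\PP(\cG_n^\complement)=o(1/n)$. So the left side is $\EE R_n+o(1)$, where
\[
R_n=1_{\cG_n}\,n\Cov_{\Pi_Y}(\varphi_Y,\rho_Y)/\Pi_Y(\rho_Y).
\]
Let $\theta'$ be a second, conditionally independent draw from $\Pi_Y$, and put $h=\sqrt n(\theta'-\theta)$. The pair $(Y,\theta')$ also has law $\PP$, so $\EE|h|^4\le C$. Since $\nabla\log\rho_Y(\theta)=\xi/\sqrt n$, on $\cG_n$ we have
\[
|R_n|\le Cn\,\EE\{|\rho_Y(\theta')-\rho_Y(\theta)|\mid Y\}\le C\,\EE(|\xi||h|+|h|^2\mid Y).
\]
Hence $R_n$ is bounded in $L^2$, and it suffices to find its limit in probability.

With probability tending to one, $Y\in\cG_n^\circ$ and $D$ contains the ball of radius $n^{1/4}$ about $T$. The vector $W=\sqrt n\,\nabla\log\rho_Y(t)$ is bounded in probability, because $|W-\xi|\le C|Z|$. The Hessian of $\log\rho_Y$ at $t$ is $-H(t)+o(1)$ by Lemma~\ref{lem:reg}(b). Therefore
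\[
n\{\rho_Y(x)/\rho_Y(T)-1\}=W^\top z-\tfrac12z^\top H(t)z+o_P(1)
\]
uniformly for bounded $z$, and the left side is $O_P(1)(1+|z|^2)$ on $D$. Also $\Pi_Y|\varphi_Y-k(w_Y)|\to0$ in probability. By \eqref{eq:p} and the Cauchy--Schwarz inequality,
\[
R_n=\Cov\{k(F_d(z^\top I(t)z)),\,W^\top z-\tfrac12z^\top H(t)z\}+o_P(1),\qquad z\sim N(0,I(t)^{-1}).
\]
The linear term contributes nothing, by symmetry. By rotation invariance the quadratic term contributes $-\tr\{I(t)^{-1}H(t)\}\Cov\{k(F_d(V)),V\}/(2d)$. Finally, $t-\theta\to0$ in probability and $\theta\sim\pi$.
\end{proof}

\begin{theorem}\label{thm:obs}
Suppose $v$ is a gradient. Fix $\alpha\in(0,1)$ and put $q=F_d^{-1}(\alpha)$. Let $A_n(y)\subset\Theta$ be jointly Borel sets with coverage exactly $\alpha$ for every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $1\{\theta\in A_n(Y)\}-1\{w_Y(\theta)\le\alpha\}\to0$ in $\PP$-probability, then
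\begin{equation}\label{eq:gap}
\EE\fid_Y\{A_n(Y)\}=\alpha+\frac{\Lambda\,qF_d'(q)}{dn}+o(1/n).
\end{equation}
\item[(b)] Suppose $\Lambda\ne0$ and $\fid_y\{A_n(y)\}=\alpha$ for all $y$. Then there is $\delta>0$ such that, for all large $n$, with $\PP$-probability at least $\delta$ the volume of $A_n(Y)$ exceeds $1+\delta$ times that of the level $\alpha$ Wald ellipsoid.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{prop:gap} together with $\Cov(1\{V\le q\},V)=-2qF_d'(q)$.

If (b) fails, the volume ratio is at most $1+o_P(1)$ along a subsequence. Write $A$ and $E$ for the set and the ellipsoid in the variable $z$. By \eqref{eq:p}, $A$ has $N(0,I(t)^{-1})$-probability $\alpha+o_P(1)$. Hence
\[
\int_{A\triangle E}|\gamma_t-e^{-q/2}|\,dz=\int(1_E-1_A)(\gamma_t-e^{-q/2})\,dz\le o_P(1).
\]
It follows that $\Pi_Y(A\triangle E)\to0$ in probability. So (a) applies along the subsequence and contradicts $\Lambda\neq0$.
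\end{proof}

A discrepancy of order $1/n$ therefore costs a fixed proportion of volume if one insists on removing it exactly.

\section{Exact correction of fiducial ellipsoids}\label{s:corr}

In this section we treat one level $\alpha$ and allow inclusion functions with values in $[0,1]$. Fix $\epsilon>0$ with $[\alpha-\epsilon,\alpha+\epsilon]\subset(0,1)$. Let $k$ equal $1$ on $[0,\alpha-\epsilon]$, equal $0$ on $[\alpha+\epsilon,1]$, and be linear in between, so that $\int_0^1k=\alpha$. Corrections will be confined to the shell
\[
S_y=\{x\in D:|w_y(x)-\alpha|\le\epsilon/2\},
\]
on which $1/4\le k(w_y)\le3/4$. Since $w_y$ is uniformly Lipschitz in $x$, we can fix $r\in(0,1]$ such that a step of length at most $r$ in $x$ changes $w_y$ by at most $\epsilon/4$.

We need a cutoff near the boundary of $D$. Take a smooth $\chi_*\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $L\ge1$ and $j\in\mathbb Z^d$ put $\chi_j(x)=\chi_*(x/L-j)$. Call $j$ interior if $D$ contains the ball of radius $n^{1/4}$ about $Lj$, and let $\chi$ be the sum of the $\chi_j$ over interior $j$. In this section constants may depend on $\alpha$ and $\epsilon$, but not on $L$. Terms $o(1)$ refer to $n\to\infty$ with $L$ fixed.

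For $y\in\cG_n^\circ$ with $\chi(T)>0$ put
\[
\psi_y=\chi(T)\psi_y^0,\qquad\psi^0_y=k(w_y)-\alpha-s_y1_{S_y},
\]
where the number $s_y$ is chosen so that $\fid_y(\psi^0_y)=0$. Put $\psi_y=0$ for all other $y$. By \eqref{eq:p}, $s_y=o(1)$ uniformly. For large $n$, the function $\alpha+\psi_y$ thus takes values in $[0,1]$ and has fiducial mean $\alpha$ for every $y$. Its weighted coverage error is
\[
b(x)=\pi(\theta)E_\theta\psi_Y(x).
\]

We will remove $b$ by duality, as is usual in problems with prescribed marginals \citep{Str}. This requires estimates against every $g\in L^1(D)$. Write $\|g\|$ for the $L^1$ norm and $\bar g=\int g\pi\,dx/\int\pi\,dx$. Put $\tilde v=v-\nabla\log\pi$, which is $0$ if $v$ is a gradient and $v$ otherwise. Define
\[
\cE(g)=\iint|g(x+h)-g(x)|\,dh\,dx,\qquad
\tilde\cE(g)=\iint\Big|g(x+h)-\Big(1+\frac{\tilde v(\theta)^\top h}{\sqrt n}\Big)g(x)\Big|\,dh\,dx .
\]
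Integrals in $(x,h)$ run over $|h|\le r$ and $x,x+h\in D$. We write $\cE_Q$ when $D$ is replaced by a subset $Q$. The next lemma consists of nonlocal Poincar\'e inequalities, proved by the usual chaining argument.

\begin{lemma}\label{lem:poin}
Let $Q\subset D$ be a cube of side $4L$, let $g_Q$ be the mean of $g$ on $Q$, and fix a ball $O\subset\Theta$ and $c>0$. Then
\begin{gather}
\int_D\int_De^{-c|x-x'|^2}|g(x)-g(x')|\,dx\,dx'\le C\cE(g),\label{eq:P1}\\
\int_Q|g-g_Q|\le CL\,\cE_Q(g),\qquad\|g-\bar g\|\le C\sqrt n\,\cE(g),\label{eq:P2}\\
\|g\|\le C\int_{\sqrt nO}|g|+C\sqrt n\,\tilde\cE(g).\label{eq:P3}
\end{gather}
\end{lemma}
\begin{proof}
On a convex set let $\omega(h)=\int|g(x+h)-g(x)|\,dx$, where both points are restricted to the set. Cutting segments into $N$ equal pieces gives $\omega(h)\le N\omega(h/N)$, and therefore
\[
\int_{|h|\le R}\omega\le\lceil R/r\rceil^{d+1}\int_{|h|\le r}\omega .
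\]
Summing over integer $R$ with Gaussian weights gives \eqref{eq:P1}. Taking $R$ to be the diameter and dividing by the volume gives \eqref{eq:P2}.

For \eqref{eq:P3}, let $N=\lceil\operatorname{diam}(D)/r\rceil$, $x\in\sqrt nO$, $x'\in D$ and $h=(x'-x)/N$. Denote the integrand of $\tilde\cE$ by $\Delta(x,h)$. Since $(1+C/\sqrt n)^N$ is bounded,
\[
|g(x')|\le C|g(x)|+C\sum_{i=0}^{N-1}\Delta(x+ih,h).
\]
Integrate in $(x,x')$. Each term of the sum contributes at most $N^d\tilde\cE(g)$, and both $\sqrt nO$ and $D$ have volume of order $N^d$.
\end{proof}

The first main estimate says that $b$ is, up to $o(n^{-1/2})$, a discrete divergence of a small field. It uses the symmetry of the ellipsoid and needs no Edgeworth expansion.

\begin{lemma}\label{lem:upper}
Uniformly in $g\in L^1(D)$,
\[
\Big|\int_Dg\,b\,dx\Big|\le\{C/L+o(1)\}\,\cE(g)+o(n^{-1/2})\|g\|.
\]
\end{lemma}
\begin{proof}
Let $m(dy)=f_n(y|t)\pi(t)\,dy$ on $\cG_n^\circ$, so that on this set
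\begin{equation}\label{eq:m}
p_y(x)\,m(dy)=\pi(\theta)P_\theta(dy).
\end{equation}
Since $p_y(x)\ge c$ when $|x-T|\le1$, we have $m\{y:|T-x|\le1\}\le C$ for all $x\in D$. Let $g_T$ be the mean of $g$ on the unit ball about $T$. The last bound and \eqref{eq:P1} give
\begin{equation}\label{eq:osc}
\int\chi(T)|g_T|\,dm\le C\|g\|,\qquad
\int\chi(T)\int_De^{-c|z|^2}|g(x)-g_T|\,dx\,dm\le C\cE(g).
\end{equation}
By \eqref{eq:m},
\begin{equation}\label{eq:split}
\int gb=\int\chi(T)\,g_T\int_D\psi_y^0p_y\,dx\,dm+\int\chi(T)\int_D\psi_y^0p_y\,(g-g_T)\,dx\,dm .
\end{equation}
The kernel $K_\theta(z)=\{k(F_d(z^\top I(\theta)z))-\alpha\}\gamma_\theta(z)$ is even and has integral zero. By \eqref{eq:p},
\begin{equation}\label{eq:K}
|\psi_y^0(x)p_y(x)-K_t(z)|\le o(1)e^{-c|z|^2}.
\end{equation}

Consider the first term of \eqref{eq:split}. As $\int\psi_y^0p_y\rho_y=0$,
\[
\int_D\psi_y^0p_y=-\int_D\psi_y^0p_y\Big\{\frac{\rho_y(x)}{\rho_y(T)}-1\Big\}
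=-\frac{\nabla\log\rho_y(t)^\top}{\sqrt n}\int_{\mathbb R^d}zK_t(z)\,dz+o(n^{-1/2}).
\]
The last integral vanishes. By \eqref{eq:osc}, the first term is $o(n^{-1/2})\|g\|$.

In the second term write $\chi=\sum\chi_j$, and put $\theta_j=Lj/\sqrt n$. In the $j$th summand replace $\psi^0_yp_y$ by $K_{\theta_j}(z)1\{|z|\le L\}$. By \eqref{eq:K}, the continuity of $I$ and the Gaussian tails, the pointwise error is at most $\{C/L+o(1)\}e^{-c|z|^2}$. By \eqref{eq:osc}, the total error is at most $\{C/L+o(1)\}\cE(g)$.

Let $\tilde K_j$ be this truncated kernel minus the multiple of $1\{|z|\le1\}$ that makes its integral zero. Then
\[
\int_{|z|\le L}K_{\theta_j}(z)\{g(T+z)-g_T\}\,dz=\int\tilde K_j(z)\{g(T+z)-g_{Q_j}\}\,dz,
\]
where $Q_j=Lj+[-2L,2L]^d$. The $j$th summand has therefore become $\int_{Q_j}(g-g_{Q_j})\beta_j\,dx$, with
\[
\beta_j(x)=\int\chi_j(T)\tilde K_j(x-T)\,dm
=\pi(\theta)E_\theta\Big[\frac{\chi_j(x-Z)\tilde K_j(Z)}{p_Y(x)};\ \cG_n\Big].
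\]
Here we used \eqref{eq:m} and the fact that $\chi_j(T)>0$ implies $t\in\Theta$. By \eqref{eq:p} and Lemma~\ref{lem:reg}(c),
\[
\beta_j(x)=\frac{\pi(\theta_j)}{\int\gamma_{\theta_j}}\int\chi_j(x-z)\tilde K_j(z)\,dz+o(1).
\]
This is uniform in interior $j$ and $x\in Q_j$. Indeed, along any sequence we may assume that $\theta_j$ and $x-Lj$ converge, and the limiting integrand is bounded and almost everywhere continuous.

The kernel $\tilde K_j$ is even, has integral zero, and is bounded by $Ce^{-c|z|^2}$. The second $x$-derivatives of $\chi_j$ are at most $C/L^2$. Hence $|\beta_j|\le C/L^2+o(1)$. By \eqref{eq:P2} and the bounded overlap of the cubes, the sum over $j$ is at most $\{C/L+o(1)\}\cE(g)$.
\end{proof}

We next measure what can be achieved by moving fiducial mass within the shell. Let $\cV_x=\{y\in\cG_n^\circ:|w_y(x)-\alpha|\le\epsilon/4\}$, and define
\[
\cD_yg(x,h)=g(x+h)-\frac{\rho_y(x+h)}{\rho_y(x)}g(x),\qquad
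\cN(g)=\iint\pi(\theta)E_\theta\big[|\cD_Yg(x,h)|;\cV_x\big]\,dh\,dx .
\]
If $\fid_y$ were $\Pi_y$, then $\cN$ would vanish on constants. The second main estimate shows that a curl, or a nondegenerate Jacobian, removes this null direction.

\begin{lemma}\label{lem:lower}
The following hold for all large $n$ and all $g\in L^1(D)$.
\begin{enumerate}
\item[(a)] If $v$ is not a gradient, then $\cE(g)+n^{-1/2}\|g\|\le C\cN(g)$.
\item[(b)] If $v$ is a gradient and $\bar g=0$, the same inequality holds.
\item[(c)] If $v$ is a gradient and the Jacobian is nondegenerate, then $\cE(g)+n^{-1}\|g\|\le C\cN(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $P_\theta(\cV_x)\ge c$ on $D$. Since $\Theta$ is bounded, open and convex, each of its points is the vertex of an open cone inside $\Theta$ of fixed height and aperture. Take any sequence $\theta_n\in\Theta$. After passing to a subsequence, $\theta_n\to\theta_*$ and the axes of the cones converge. Choose an open ball $O_*$ such that, for every $z$ in its closure, $-z$ points into the limiting open cone and $|F_d(z^\top I(\theta_*)z)-\alpha|<\epsilon/4$. For large $n$,
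\begin{equation}\label{eq:cone}
\cG_n\cap\{Z\in O_*\}\subset\cV_{\sqrt n\theta_n},
\end{equation}
and the probability of the left side has a positive limit. This proves the claim.

On $\cG_n$, Taylor's formula gives
\begin{equation}\label{eq:ratio}
\frac{\rho_y(x+h)}{\rho_y(x)}=1+\frac{\tilde v(\theta)^\top h}{\sqrt n}+\frac{\xi^\top h}{n}+O\Big(\frac{|h|^2}{n}\Big).
\end{equation}
As $E_\theta|\xi|\le C$, it follows that
\begin{equation}\label{eq:basic}
\tilde\cE(g)\le C\cN(g)+Cn^{-1}\|g\|.
\end{equation}
When $v$ is a gradient, $\tilde\cE=\cE$. Part (b) then follows from \eqref{eq:basic} and \eqref{eq:P2}.

For (a), put $\mathsf D_j=\partial_j+v_j$ and let $\phi\in C^1_c(\Theta)$. Multiply $g(x+h)-(1+n^{-1/2}v^\top h)g(x)$ by $h_j\phi(x/\sqrt n)$ and integrate. After a change of variables the result is
\begin{multline*}
\int g(x)\int_{|h|\le r}h_j\Big\{\phi\Big(\frac{x-h}{\sqrt n}\Big)-\Big(1+\frac{v^\top h}{\sqrt n}\Big)\phi\Big(\frac x{\sqrt n}\Big)\Big\}\,dh\,dx\\
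=-\frac{1}{\sqrt n}\Big(\int_{|h|\le r}h_1^2\,dh\Big)\int g(x)\{\mathsf D_j\phi(\theta)+o(1)\}\,dx .
\end{multline*}
Apply this to $|g|$, noting that $\tilde\cE(|g|)\le\tilde\cE(g)$ for large $n$. We obtain
\begin{equation}\label{eq:test}
\Big|\int|g|\,\mathsf D_j\phi\,dx\Big|\le C_\phi\sqrt n\,\tilde\cE(g)+o(1)\|g\|.
\end{equation}
Now
\[
\mathsf D_j\mathsf D_l\phi-\mathsf D_l\mathsf D_j\phi=(\partial_jv_l-\partial_lv_j)\phi .
\]
Since $v$ is not a gradient, we can choose $j,l$ and $\phi\in C_c^\infty(\Theta)$ so that the right side is nonnegative, and is at least $1$ on some ball $O$. Use \eqref{eq:test} with the test functions $\mathsf D_l\phi$ and $\mathsf D_j\phi$. This gives $\int_{\sqrt nO}|g|\le C\sqrt n\,\tilde\cE(g)+o(1)\|g\|$. By \eqref{eq:P3}, $\|g\|\le C\sqrt n\,\tilde\cE(g)$, and then \eqref{eq:basic} gives $\tilde\cE(g)\le C\cN(g)$. Part (a) follows because $\cE(g)\le\tilde\cE(g)+Cn^{-1/2}\|g\|$.

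For (c), use the continuity of $\Sigma$ to choose a closed ball $O\subset\Theta$ on which $\Sigma\ne0$. Let $Y,Y'$ be independent samples from $P_\theta$, with corresponding vectors $\xi,\xi'$. For large $n$,
\[
E_\theta[\,|\xi-\xi'|;\ Y,Y'\in\cV_x]\ge c,\qquad\theta\in O.
\]
This follows along subsequences from \eqref{eq:cone} and Lemma~\ref{lem:reg}(c), since the normal limit of $\xi-\xi'$ is almost surely nonzero. By \eqref{eq:ratio},
\[
|\cD_Yg(x,h)|+|\cD_{Y'}g(x,h)|\ge n^{-1}|g(x)|\{|(\xi-\xi')^\top h|-C|h|^2\}.
\]
Take expectations over $Y,Y'\in\cV_x$, and integrate over $|h|\le r'\le r$. The expression in braces contributes at least $c(r')^{d+1}-C(r')^{d+2}$, which is positive for a small fixed $r'$. Thus $\int_{\sqrt nO}|g|\le Cn\cN(g)$. By \eqref{eq:P3} and \eqref{eq:basic},
\[
\|g\|\le Cn\cN(g)+Cn^{-1/2}\|g\|.
\]
So $\|g\|\le Cn\cN(g)$, and \eqref{eq:basic} gives the bound on $\cE(g)$.
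\end{proof}

\begin{proposition}\label{prop:corr}
Let $\eta>0$, and let $L$ be sufficiently large. For all large $n$ there are a Borel function $e$ with $|e_y(x)|\le\eta\,1\{y\in\cG_n^\circ,\ x\in S_y\}$ and a number $\lambda$ with $|\lambda|\le2\eta$, such that $\varphi=\alpha+\psi-e$ satisfies
\[
\fid_y(\varphi_y)=\alpha\ \text{ for every }y,\qquad
E_\theta\varphi_Y(\theta)=\alpha+\lambda\ \text{ for almost every }\theta\in\Theta .
\]
We can take $\lambda=0$ if $v$ is not a gradient. We can also take $\lambda=0$ if $v$ is a gradient, $\Lambda=0$ and the Jacobian is nondegenerate.
\end{proposition}
\begin{proof}
Let $\mathcal L=L^1(D)$ in the two cases just listed, and $\mathcal L=\{g:\bar g=0\}$ otherwise. We claim that
\begin{equation}\label{eq:dual}
\Big|\int gb\Big|\le\delta\,\cN(g)\quad\text{for all }g\in\mathcal L,\qquad\delta=C/L+o(1).
\end{equation}
This follows directly from Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}(a,b), except in the second listed case. In that case apply Proposition~\ref{prop:gap} to $\alpha+\psi$. It gives $\int b\,dx=n^{d/2}\,\EE\psi_Y(\theta)=o(n^{d/2-1})$. By Lemma~\ref{lem:upper} and \eqref{eq:P2},
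\[
\Big|\int gb\Big|\le\Big|\int(g-\bar g)b\Big|+\Big|\bar g\int b\Big|\le\{C/L+o(1)\}\cE(g)+o(n^{-1})\|g\|,
\]
and Lemma~\ref{lem:lower}(c) gives \eqref{eq:dual}.

By \eqref{eq:m}, $\cN(g)$ is the $L^1$ norm of $\cD g$ on
\[
\Omega=\{(y,x,h):y\in\cV_x,\ |h|\le r,\ x,x+h\in D\}
\]
for the finite measure $p_y(x)\,m(dy)\,dx\,dh$. By \eqref{eq:dual}, the map $\cD g\mapsto\int gb$ is a well-defined linear functional of norm at most $\delta$ on $\cD\mathcal L$. The Hahn--Banach theorem gives a Borel function $\Phi$, with $|\Phi|\le\delta$ on $\Omega$ and $\Phi=0$ elsewhere, such that
\[
\int gb=\int_\Omega\Phi(y,x,h)\,\cD_yg(x,h)\,p_y(x)\,m(dy)\,dx\,dh,\qquad g\in\mathcal L .
\]
For $y\in\cG_n^\circ$ and $x\in D$ define
\[
e_y(x)=\int\Big\{\Phi(y,x-h,h)\frac{p_y(x-h)}{p_y(x)}-\Phi(y,x,h)\frac{\rho_y(x+h)}{\rho_y(x)}\Big\}\,dh,
\]
and put $e_y=0$ for the other $y$. By the choice of $r$, $e_y$ vanishes off $S_y$. On $S_y$ both $p_y$ and $\rho_y$ are bounded above and below. So $|e|\le C\delta$, which is at most $\eta$ for large $L$ and $n$. For every $y\in\cG_n^\circ$ and $g\in L^1(D)$,
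\[
\int g\,e_yp_y\,dx=\iint\Phi(y,x,h)\,\cD_yg(x,h)\,p_y(x)\,dh\,dx .
\]
Taking $g=\rho_y$ makes the right side zero, so $\fid_y(e_y)=0$. Integrating against $m$ shows that $b-\pi E_\theta e_Y$ annihilates $\mathcal L$. Hence $E_\theta(\psi_Y-e_Y)$ is almost everywhere a constant $\lambda$, and $\lambda=0$ if $\mathcal L=L^1(D)$. Finally, $|\lambda|\le|\EE\psi_Y(\theta)|+\eta=\eta+o(1)$, because $w_Y(\theta)$ is asymptotically uniform.
\end{proof}

\section{Inferential models and confidence curves}\label{s:main}

It remains to replace the inclusion functions by sets, to fill in all levels, and to remove the exceptional null sets. The tool is a version of the lemma of \citet{RS}, which we prove by the extreme point method of \citet{Lin}. Put
\[
\Delta_n=\sup_{\theta\in\Theta}\ \sup_{0\le\beta\le1}|P_\theta\{w_Y(\theta)\le\beta\}-\beta| .
\]
Lemma~\ref{lem:reg}(c) implies $\Delta_n\to0$.

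\begin{lemma}\label{lem:pure}
Let $0=\varphi^0\le\dots\le\varphi^N=1$ be Borel functions on $\cY\times\Theta$. Suppose $E_\theta\varphi^i_Y(\theta)=a_i$ for almost every $\theta$ and $\fid_y(\varphi^i_y)=\alpha_i$ for almost every $y$, where both sequences are strictly increasing. Then there is a weakly matching CC whose function $c_n$ interpolates the points $(a_i,\alpha_i)$ linearly. Moreover, for $y$ outside a null set and every $\theta$, either $|\cc_y(\theta)-w_y(\theta)|\le\Delta_n$, or $\cc_y(\theta)\in[a_{i-1},a_i]$ for some $i$ with $\varphi^i_y(\theta)>\varphi^{i-1}_y(\theta)$.
\end{lemma}
\begin{proof}
Call $\theta\mapsto E_\theta u(Y,\theta)$ and $y\mapsto\fid_y\{u(y,\cdot)\}$ the margins of a function $u$. We first show that any finite Borel partition of unity $(u_i)$ can be replaced by a partition into Borel sets $E_i\subset\{u_i>0\}$ with the same margins almost everywhere.

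Consider the partitions of unity $(u_i')$ that have these margins and satisfy $u_i'=0$ where $u_i=0$. They form a nonempty, convex, weak* compact set, which has an extreme point. Suppose that the extreme point does not consist of indicators. Then two of its components exceed some $\delta>0$ on a set $E$ of positive measure.

By the Lebesgue density theorem, $E$ fills more than $8/9$ of some cube. Cut the cube into three equal slabs in a $y$-direction and three in a $\theta$-direction. We obtain a set of positive measure in the first cell, all of whose points have their nine translates $(y^{(p)},\theta^{(q)})$, $1\le p,q\le3$, in $E$. At each such point consider the six equations
\[
\sum_p\nu_{pq}f_n(y^{(p)}|\theta^{(q)})=0\quad(q=1,2,3),\qquad
\sum_q\nu_{pq}r_{y^{(p)}}(\theta^{(q)})=0\quad(p=1,2,3).
\]
There are nine unknowns, so there is a solution of norm one, and Gaussian elimination selects it measurably. Placing $\nu_{pq}$ at $(y^{(p)},\theta^{(q)})$ defines a nonzero function $\nu$, supported in $E$, with $|\nu|\le1$ and zero margins. Adding $\pm\delta\nu$ to one component and $\mp\delta\nu$ to the other contradicts extremality. The extreme point thus gives the required partition, after a change on a null set.

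Apply this to $u_i=\varphi^i-\varphi^{i-1}$. Applied to $(1_E/2,1_E/2,1_{E^\complement})$, the same fact splits any Borel set $E$ into two parts with equal margins. Split each $E_i$ repeatedly in this way. Let $R(y,\theta)\in[0,1]$ have the successive choices of part as its binary digits, and put $\cc=a_{i-1}+(a_i-a_{i-1})R$ on $E_i$. Only countably many splittings are involved. So $\cc$ has the required laws for all $\theta$ and $y$ outside Borel null sets $\Theta_0$ and $\cY_0$.

For $\theta\in\Theta_0$, redefine $\cc_y(\theta)$ as the $P_\theta$-probability integral transform of $w_y(\theta)$, breaking ties by the first coordinate of $y$. This is uniform under $P_\theta$ and lies within $\Delta_n$ of $w_y(\theta)$. Then, for $y\in\cY_0$, redefine $\cc_y(\theta)=c_n^{-1}(\fid_y\{\theta':\theta'_1\le\theta_1\})$. All the laws are absolutely continuous, so the first change affects no fiducial probability and the second affects no coverage.
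\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold for the GFD \eqref{eq:gfd}.
\begin{enumerate}
\item[(a)] There is an efficient sequence of weakly matching CCs.
\item[(b)] If $v$ is a gradient, every such sequence satisfies, for each $\alpha\in(0,1)$,
\[
c_n(\alpha)=\alpha+\frac{\Lambda\,qF_d'(q)}{dn}+o(1/n),\qquad q=F_d^{-1}(\alpha).
\]
\item[(c)] Suppose the Jacobian is nondegenerate or $d=1$. Then an efficient sequence of matching CCs exists if and only if either $v$ is not a gradient, or $v$ is a gradient and $\Lambda=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $N\ge2$, and put $\alpha_i=i/N$, $\epsilon=1/(2N)$ and $\eta=1/(16N)$. Apply Proposition~\ref{prop:corr} at $\alpha_1,\dots,\alpha_{N-1}$ with a common $L$. For large $n$ this gives functions $\varphi^i$ with fiducial means $\alpha_i$ and coverages $a_i=\alpha_i+\lambda_i$. Put $\varphi^0=0$ and $\varphi^N=1$. The $a_i$ are strictly increasing, since $|\lambda_i|\le2\eta$.

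We check that the $\varphi^i$ are ordered. Let $k_i$ be the function $k$ for level $\alpha_i$, with $k_0=0$ and $k_N=1$, and read $\chi(T)$ as zero off $\cG_n^\circ$. The functions
\[
\{1-\chi(T)\}\alpha_i+\chi(T)k_i(w_y)
\]
are nondecreasing in $i$. The function $\varphi^i$ differs from the $i$th of them only on its own shell, and by at most $2\eta$ for large $n$. The shells are disjoint. On the $i$th shell, the $i$th function is at least $1/(4N)>2\eta$ away from both neighbors. Hence $\varphi^0\le\dots\le\varphi^N$, and Lemma~\ref{lem:pure} gives a weakly matching CC.

Suppose that $y\in\cG_n^\circ$ and that $t$ is at distance at least $2n^{-1/4}$ from $\partial\Theta$. This event has probability tending to one under every $\theta_0\in\Theta$, and for large $n$ it implies $\chi(T)=1$. Then $\varphi^i>\varphi^{i-1}$ forces $\alpha_{i-1}-\epsilon\le w_y\le\alpha_i+\epsilon$. So for almost all such $y$,
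\[
\sup_{\theta\in\Theta}|\cc_y(\theta)-w_y(\theta)|\le\max(2/N,\Delta_n).
\]
Letting $N$ increase slowly enough with $n$ proves (a). For the finitely many remaining $n$ use Lemma~\ref{lem:pure} with $N=1$, which gives a matching CC.

Since $w_Y(\theta)$ is asymptotically uniform, the principle assertions of an efficient sequence satisfy the hypothesis of Theorem~\ref{thm:obs}(a). This proves (b) and the necessity in (c).

For sufficiency with a nondegenerate Jacobian, Proposition~\ref{prop:corr} allows all $\lambda_i=0$, and the CC just constructed is matching. The remaining case is $d=1$ and $\Sigma\equiv0$. Then $\zeta=0$, that is, $\partial_\theta B=2vB$. By continuity this holds for all $\theta\in\Theta$, for almost every $y_1$. So $B(y_1,\theta)/\pi(\theta)^2$ is free of $\theta$, and $\fid_y=\Pi_y$ for almost every $y$. Therefore
\[
a_i=\EE\varphi^i_Y(\theta)=\EE\Pi_Y(\varphi^i_Y)=\alpha_i,
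\]
and the CC is again matching.
\end{proof}

\begin{example}
Return to Example~\ref{ex}. In the models with a common coefficient of variation or a common variance-to-mean ratio, there is an efficient IM for which Proposition~\ref{prop:bel} holds for every $n\ge2$ and every sample.

In the common mean problem there is none. By \eqref{eq:gap}, the level $\alpha$ sets of every efficient exact CC have average fiducial probability
\[
\alpha-\frac{qF_3'(q)}{6n}+o(1/n).
\]
If the principle assertions of positive level are nonempty, then $\bel_y(A_{\alpha,y})\ge\alpha$. For every such IM and all large $n$, even the inequality $\bel_y\le\fid_y$ therefore fails on a set of samples of positive probability.
\end{example}

\section{Discussion}\label{s:disc}

\citet{CH} described IMs as confidence curves based on fiducial distributions. Within the models considered here, Theorem~\ref{thm:main} shows how much of this description survives non-ancillary conditioning. Fiducial sets can always be linked across samples so that their fiducial probability is free of the data, their coverage is free of the parameter, and no first-order efficiency is lost. Under the hypothesis of part (c), the two numbers can be made equal unless $v$ is a gradient and $\Lambda\ne0$.

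The proof explains why. For a posterior, moving mass within a credible set transfers coverage between parameter values but leaves its prior average unchanged. When $v$ is a gradient, this conservation law holds up to order $1/n$. The average error is of that same order, so small changes cannot remove it unless its leading coefficient $\Lambda$ vanishes. A curl breaks the conservation law already at order $n^{-1/2}$, which leaves enough room.

The existence result has several limits. It is not an algorithm, and it uses a new pivotal association in place of the original data generating equation. The sets lie between nearly equal ellipsoids with probability tending to one, but we do not show that they are convex or connected. On the exceptional samples they remain exact but may be uninformative. Matching concerns the full parameter and does not make marginal fiducial intervals exact.

Two cases are not decided here. One is a degenerate Jacobian with $d\ge2$, where parts (a) and (b) of Theorem~\ref{thm:main} still apply but an obstruction of smaller order is not ruled out. The other is an unbounded parameter set, on which $\pi$ may be improper and the averaging in Section~\ref{s:obs} need not apply.

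\end{document}
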